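# Pruning to the Edge of Chaos: Dynamical Isometry from Masks Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning at initialization is usually regarded as a threat to signal propagation, to be repaired by rescaling or re-orthogonalizing the surviving weights. We prove that pruning can itself produce a well-conditioned network. A Gaussian feedforward network of width $N$ and depth up to $e^{cN}$, initialized in any phase, contains a subnetwork whose Jacobians are bounded independently of depth and whose input-output Jacobian is nearly isometric on $\rho N$ directions. The mask uses no data, is found in polynomial time, and leaves the surviving weights unchanged. This settles the Weak Lottery Ticket Hypothesis for fully connected networks, including the ordered phase. We determine the optimal $\rho$ asymptotically for small weights, at every sparsity, and show that it tends to $1$ for large weights.

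## 1 Introduction

A deep random Neural Network (NN) propagates signals and gradients only when it is initialized close to the Edge of Chaos (EOC) (Poole et al., 2016; Schoenholz et al., 2017). The EOC controls the mean square of the singular values of the Jacobian. Dynamical isometry, which asks that the singular values themselves be close to one, is stronger and can greatly accelerate training (Saxe et al., 2014). Dense Gaussian networks do not have it. Their Jacobian spectrum spreads with depth (Pennington et al., 2017), and in the linear case their Lyapunov exponents are all distinct (Newman, 1986).

Existing theory treats pruning as a further obstacle. Lee et al. (2020) observe that it breaks isometry, and repair this by modifying the weights. Hayou et al. (2021) rescale the pruned NN to return it to the EOC. Dadoun et al. (2025) show, at fixed depth and with independent gates, that rescaled random and magnitude pruning reproduce the Jacobian norm of the dense critical NN, which grows with depth. Strong lottery ticket theorems can embed a prescribed network, hence an isometric one, in a random network (Orseau et al., 2020; Pensia et al., 2020; Sreenivasan et al., 2022; Burkholz, 2022). They pay at least a logarithmic factor in width, and they need rescaling at the usual $N^{-1/2}$ size of the weights.

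In the Lottery Ticket Hypothesis (Frankle and Carbin, 2019), however, the surviving weights keep their initial values. Under this rule, Hayou et al. (2021, Appendix H) proposed the *Weak Lottery Ticket Hypothesis* (WLTH): every random NN has a subnetwork on the EOC. Their proof thins the weights at random until the variance is critical, so it requires an initial variance above the critical one. In the ordered phase the signal already vanishes, and deleting weights reduces the variance further.

We prove the hypothesis in all phases, with a conclusion much stronger than criticality. Our contributions are the following.

- In every phase and at every fixed sparsity, pruning alone gives dynamical isometry on a linear number of directions, up to exponential depth (Theorem 1). For linear NNs, masks that ignore the signs of the weights cannot do this (Proposition 1), and our subnetworks train at a depth-independent rate even when the dense NN needs exponentially many steps (Proposition 2).
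- For small weights, we find the sharp trade-off between sparsity and the number of directions that survive (Theorem 2).
- For large weights, an arbitrarily sparse subnetwork is nearly isometric on all but an arbitrarily small fraction of the directions (Theorem 3).

We use neither an infinite-width approximation nor gradient independence. Proofs are given in the appendices.

## 2 Isometric Subnetworks in Every Phase

### 2.1 Setup and notations

Consider the pruned fully connected NN

$$y^0=x\in\mathbb R^N,\qquad y^l=(\delta^l\circ W^l)\,\phi(y^{l-1})+B^l,\quad 1\le l\le L. \tag{1}$$

The entries $W^l_{ij}\sim\mathcal N(0,\sigma_w^2/N)$ and $B^l_i\sim\mathcal N(0,\sigma_b^2)$ are independent, and $\delta^l$ is a binary mask. Biases are not pruned. The subnetwork has *density at most $p$* if every $\delta^l$ has at most $pN^2$ ones.

**Assumption 1.** The activation $\phi$ is nonconstant, Lipschitz with best constant $\lambda$, and $C^2$ outside a finite set. If $\sigma_b=0$, we also require that $\phi$ is ReLU, or that $\phi(0)=0$, $\phi'(0)=\lambda$ and $\phi'$ is Lipschitz near $0$.

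This covers ReLU, Tanh, ELU and the identity for all $\sigma_w>0$ and $\sigma_b\ge0$, and is assumed throughout. We call $g=\lambda\sigma_w$ the *gain*. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $s_k$ for the $k$th largest singular value, and $J^{l,m}=\partial y^m/\partial y^l$.

Constants may depend on the fixed parameters of a statement, but never on $N$ or $L$. A statement holds *with overwhelming probability* (w.o.p.) if, for some $c>0$, its probability is at least $1-e^{-cN}$ for all large $N$ and all $L\le e^{cN}$.

**Definition 1 (Isometric subnetwork).** A subnetwork is $(k,\varepsilon,K)$-*isometric* if there are a subspace $V$ of dimension at least $k$ and a ball of inputs such that, for every $x$ in the ball,

1. $(1-\varepsilon)|v|\le|J^{0,L}(x)v|\le(1+\varepsilon)|v|$ for all $v\in V$;
2. $\|J^{l,m}(x)\|\le K$ for all $0\le l\le m\le L$.

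**Edge of Chaos.** In mean-field theory, $\|J^{l,m}\|_F^2/N$ behaves like $\chi^{m-l}$, and the EOC is the condition $\chi=1$. This description makes sense for arbitrary masks, and we adopt it. Since $J^{0,L}=J^{m,L}J^{l,m}J^{0,l}$, a $(\rho N,\varepsilon,K)$-isometric subnetwork satisfies

$$\rho(1-\varepsilon)^2K^{-4}\le \|J^{l,m}\|_F^2/N\le K^2\qquad\text{for all } l\le m .$$

It is therefore on the EOC. The dense NN has $\chi\le g^2$, so it is in the ordered phase whenever $g<1$.

### 2.2 The Weak Lottery Ticket Hypothesis

**Theorem 1 (WLTH with dynamical isometry).** For all $\sigma_w>0$, $\sigma_b\ge0$, $p\in(0,1]$ and $\varepsilon\in(0,1/2)$, there are $\rho,K>0$ such that, w.o.p., the NN contains a $(\rho N,\varepsilon,K)$-isometric subnetwork of density at most $p$.

In all our constructions, the masks use no data and are computed by a randomized algorithm in $\mathrm{poly}(N,L)$ real arithmetic operations. The ball has radius $c/L$ in general and radius $c$ for ReLU, so a bounded dataset of dimension $\rho N$ fits in it after an affine normalization. As with small-variance Tanh networks (Pennington et al., 2017) and looks-linear ReLU networks (Balduzzi et al., 2017), the subnetwork starts in a nearly affine regime.

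The proof keeps the weights whose signs agree with a low-rank pattern. This lowers the variance but creates a coherent mean, which can have gain one. The importance of signs for masks was observed empirically by Zhou et al. (2019). Each layer still makes an error of constant size, so each pair of layers is also used to cancel the error of its predecessors, much as in sigma-delta quantization (Daubechies and DeVore, 2003).

Looking at the signs is necessary, even if rescaling is allowed.

**Proposition 1 (Sign-blind masks fail).** Let $\phi$ be the identity, and fix $L$ and $K$. Suppose the masks depend only on the magnitudes of the weights and on independent randomness. Their entries may lie in any fixed bounded interval. If the subnetwork is $(k_N,1/2,K)$-isometric with probability tending to one, then $\limsup_N k_N/N\le4K^2/L$.

This applies to the dense NN, random pruning, magnitude pruning and SynFlow (Tanaka et al., 2020), with or without bounded rescaling.

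### 2.3 Training the pruned network

Let $\phi$ be the identity and $\sigma_b=0$. Given inputs $X=(x_1,\dots,x_m)$ and labels $z\in\mathbb R^m$, we train the surviving weights by gradient descent on $\frac12\sum_i(f(x_i)-z_i)^2$. Here $f(x)=\alpha\langle v,y^L(x)-y^L_{\rm init}(x)\rangle$ is the centered model of Chizat et al. (2019), with a fixed readout $\alpha v$.

**Proposition 2 (Winning tickets).** For every $\sigma_w>0$, the subnetwork of Theorem 1 and a unit vector $v$ can be chosen so that, w.o.p., the following holds for all linearly independent $x_1,\dots,x_m\in V$ and all $z\ne0$. If $\alpha\ge C|z|/s_m(X)$ and the step size is $c/(L\alpha^2\|X\|^2)$, then each step multiplies the loss by at most $1-c'/\kappa$, where $\kappa=\|X\|^2/s_m(X)^2$.

Depth-independent rates were obtained for orthogonal initialization by Hu et al. (2020). Here the weights are Gaussian and may be far from critical. For comparison, take the dense NN with $\sigma_w\le1/6$. W.o.p. all $\|W^l\|\le1/2$, and outputs and gradients are $O((3/4)^L)$ as long as these norms stay below $3/4$. With the same data and step size, it needs $e^{\Omega(L)}$ steps to halve the loss.

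## 3 How Many Directions Can Be Kept?

### 3.1 Small weights

Let $Z\sim\mathcal N(0,1)$, define $z_q$ by $\mathbb P(Z>z_q)=q$, and put $I(q)=\mathbb E[Z1_{Z>z_q}]$. Let $\Psi$ be the least concave nondecreasing majorant of $I^2$ on $[0,1]$. Since $(I^2)''(q)=2(z_q^2-1)$,

$$\Psi(p)=\begin{cases}p\,I(p_*)^2/p_*\approx0.405\,p,& p\le p_*,\\ I(p)^2,&p_*\le p\le1/2,\\ 1/(2\pi),&p\ge1/2,\end{cases}$$

where $p_*\approx0.270$ maximizes $I(q)^2/q$.

**Theorem 2 (Sharp capacity of the ordered phase).** For all $\eta,\varepsilon\in(0,1/2)$ there is $g_0>0$ such that, for each $g\le g_0$ and $p\in(0,1]$, the following hold w.o.p.

(a) There is a $(\lfloor(1-\eta)g^2\Psi(p)N\rfloor,\varepsilon,K)$-isometric subnetwork of density at most $p$, for a constant $K$.

(b) For $k=\lceil(1+\eta)g^2\Psi(p)N\rceil$, every subnetwork of density at most $p$ has $s_k(J^{0,L}(x))\le e^{-cL}$ at every input $x$.

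Part (b) includes masks that depend on the data or on training. Thus, deep in the ordered phase, pruning can save about $g^2N/(2\pi)$ directions and no more. Below density $p_*$, the optimum is attained by discarding neurons and keeping $27\%$ of the weights between those that remain.

### 3.2 Large weights

The construction behind Theorems 1 and 2 spreads each direction over many neurons. With large weights, almost all of this redundancy can be removed.

**Theorem 3 (Almost full dynamical isometry).** For all $\eta,\varepsilon\in(0,1/2)$ there is $g_1$ such that, for each $g\ge g_1$, there are $K,L_0$ with the following property. For $L\ge L_0$, w.o.p., the NN contains a $((1-\eta)N,\varepsilon,K)$-isometric subnetwork of density at most $\eta$.

The gain is a constant, so the weights remain of order $N^{-1/2}$ and no single weight can copy a neuron.

The proof splits most neurons into $m$ blocks, each left dense. The condition number of each block grows exponentially with depth. A small workspace visits the blocks in turn and undoes the damage in four layers. A block waits about $4m$ layers between visits, so a repair needs precision $e^{-O(m)}$. We show that the workspace reaches precision $e^{-cm\log m}$, which suffices for large $m$.

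## 4 Conclusion

A mask can move a Gaussian NN to the EOC from either side, and can make it better conditioned than the dense critical NN. Our guarantees are local in the input and concern fully connected layers. Propositions 1 and 2 are proved only for linear NNs. We do not know the optimal fraction of directions at intermediate gain, or whether all $N$ directions can be kept well conditioned at a finite gain.

## A Preliminary results

We use Gaussian concentration and the following standard facts (Vershynin, 2018, Chapters 4, 5 and 7). Facts F2 and F3 are the usual net arguments.

- **F1.** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$. The smallest has mean at least $\sqrt a-\sqrt b$.
- **F2.** If $A$ is $a\times b$ and $u^\top Av$ is $\kappa$-subgaussian for all fixed unit $u,v$, then $\|A\|\le C\kappa(\sqrt{a+b}+t)$ with probability at least $1-2e^{-t^2}$.
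- **F3.** For $n\ge k$ i.i.d. pairs $(a_i,b_i)$ of $O(1)$-subgaussian vectors in $\mathbb R^k$, we have $\|n^{-1}\sum_i a_ib_i^\top-\mathbb E a_1b_1^\top\|\le C\sqrt{k/n}$ with probability at least $1-2e^{-k}$.
- **F4.** A function on $SO(n)$ that is $1$-Lipschitz for $\|\cdot\|_F$ exceeds its Haar mean by $t$ with probability at most $2e^{-cnt^2}$.

Each construction below uses $L\cdot\mathrm{poly}(N)$ events, each failing with conditional probability at most $e^{-cN}$. They therefore hold simultaneously w.o.p.

We also use a perturbation bound. If all products of consecutive matrices $A_l$ have norm at most $K\ge1$, and each $A_l$ is changed by at most $t$ in norm, expanding shows that each product changes by at most

$$K\big((1+Kt)^L-1\big). \tag{2}$$

**Appendix Lemma 1 (Planting a matrix).** Let $G$ have i.i.d. $\mathcal N(0,\nu^2)$ entries, let $q\le1/2$, and let $T$ be a fixed matrix with $|T_{ij}|\le\nu I(q)$. There is a randomized mask such that $\Xi=\delta\circ G-T$ has independent, centered, $C\nu$-subgaussian entries. The entries are kept independently, with probabilities $q|T_{ij}|/(\nu I(q))\le q$.

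*Proof.* Keep $G_{ij}$ if $\operatorname{sign}(T_{ij})G_{ij}>\nu z_q$ and an independent coin of bias $|T_{ij}|/(\nu I(q))$ succeeds. Then $\mathbb E[\delta_{ij}G_{ij}]=T_{ij}$ and $|\delta_{ij}G_{ij}|\le|G_{ij}|$. ∎

We call this *planting* $T$. The next lemma lets us enforce the entrywise bound without losing a logarithm. Let $\mathrm{clip}_\tau$ truncate entries to $[-\tau,\tau]$, and put $\psi_\tau(Y)=Y-\mathrm{clip}_\tau(Y)$.

**Appendix Lemma 2 (Clipping).** Let $Y$ be a centered Gaussian matrix with at most $n\ge2$ rows and columns. Suppose its covariance, as a vector, is at most $v^2\,\mathrm{Id}$, and each entry has variance at most $u^2$. Then

$$\mathbb E\|\psi_\tau(Y)\|\le Cv\Big(\sqrt n\,\frac{u^2}{\tau^2}+\Big(1+\frac v\tau\Big)\sqrt{\log n}\Big),$$

and $\|\psi_\tau(Y)\|$ exceeds its mean by $t$ with probability at most $e^{-t^2/2v^2}$.

*Proof.* The matrix $Y$ is a $v$-Lipschitz linear image of a standard Gaussian vector $\xi$, which gives the tail bound.

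The Maurey–Pisier inequality (Pisier, 1986) states that $\mathbb E\|F(\xi)-\mathbb EF(\xi)\|\le\frac\pi2\mathbb E\|DF(\xi)\xi'\|$, for Lipschitz $F$ with values in a finite-dimensional normed space and an independent copy $\xi'$. Let $\Omega_{ij}=1_{|Y_{ij}|>\tau}$. Since $\psi_\tau$ is odd,

$$\mathbb E\|\psi_\tau(Y)\|\le\tfrac\pi2\,\mathbb E\|\Omega\circ Y'\|\le\tfrac\pi2\,v\,\mathbb E\|\Omega\circ Z\|,$$

where $Y'$ is an independent copy of $Y$ and $Z$ is an independent standard Gaussian matrix. The second step is Jensen's inequality, since $vZ$ is distributed as $Y'$ plus an independent centered Gaussian matrix.

By Bandeira and van Handel (2016), $\mathbb E_Z\|\Omega\circ Z\|\le C(\sqrt d+\sqrt{\log n})$, where $d$ is the largest number of ones in a row or column of $\Omega$. For a row or column $y$ of $Y$, the square root of its count is at most

$$\frac2\tau\Big(\sum_j(|y_j|-\tau/2)_+^2\Big)^{1/2}.$$

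This is $2v/\tau$-Lipschitz in $\xi$. Its mean is at most $\sqrt{3n}\,u^2/\tau^2$, because $(|y_j|-\tau/2)_+\le y_j^2/(2\tau)$. Taking the maximum over at most $2n$ rows and columns adds $C(v/\tau)\sqrt{\log n}$. ∎

A *linear $(n,\nu)$-network* is a product of $L$ independent $n\times n$ matrices with i.i.d. $\mathcal N(0,\nu^2)$ entries. The next lemma reduces our existence theorems to this case. Its use of constant neurons and subset sums follows Pensia et al. (2020) and Burkholz (2022).

**Appendix Lemma 3 (From linear to nonlinear networks).** Fix $\theta\in(0,1)$. There is $\mu\in[(1-\theta)\lambda,\lambda]$ with the following property. Let $n\le(1-\theta)N$ and $\nu=\mu\sigma_w/\sqrt N$. Suppose that, w.o.p., the linear $(n,\nu)$-network has a $(k,\varepsilon,K)$-isometric subnetwork with at most $w$ weights per layer. Then, w.o.p., the NN (1) has a $(k,2\varepsilon,K')$-isometric subnetwork with at most $w+\theta N^2$ weights per layer. The ball has radius $c/L$, or $c$ for ReLU.

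*Proof.* **Step 1: a reference trajectory.** In each layer, designate $n$ *signal* neurons and reserve $\lfloor\theta N\rfloor$ others, some of which will be *carriers*. Disconnect all remaining neurons. We define reference values $\bar y^l$, equal to a constant $a$ on signal neurons, and set $\mu=|\phi'(a)|$.

(i) Suppose $\sigma_b>0$. Choose a $C^2$ point $a$ with $|\phi'(a)|\ge(1-\theta)\lambda$, and an open interval of $C^2$ points on which $c_0\le|\phi|\le2c_0$ for some $c_0>0$. W.o.p., each layer has $n_c=\lfloor cN\rfloor$ reserved neurons whose bias lies in this interval. These are the carriers. They have no incoming weights, and their reference value is their bias. In layer $0$, give $n_c$ reserved coordinates a fixed value in the interval.

(ii) Suppose $\sigma_b=0$ and $\phi$ is ReLU. Take $a=1$. All $n_c=\lfloor\theta N\rfloor$ reserved neurons are carriers, with reference value $1$.

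(iii) Otherwise take $a=0$, with no carriers. Then $\bar y^l=0$ is an exact trajectory, and Steps 2 and 3 are not needed.

Draw independent diagonal matrices $S^l$ of uniform signs. Apply the hypothesis to the signal blocks of $\phi'(a)S^lW^lS^{l-1}$, which form a linear $(n,\nu)$-network independent of the signs. Let $M_l$ be the signal block of $W^l$ under the resulting mask. The products of the matrices $\phi'(a)M_l$ are then $(k,\varepsilon,K)$-isometric.

**Step 2: holding the trajectory.** Signal neuron $i$ of layer $l$ should receive

$$t_i=a-B^l_i-\phi(a)(M_l\mathbf 1)_i$$

from the carriers. In case (ii), each carrier should also receive $t_i=1$ from the previous carriers. Thanks to the random signs, Hoeffding's inequality applies to $(M_l\mathbf 1)_i$. Hence, for any fixed $c'>0$, w.o.p. $\max_i|t_i|\le c'\sqrt N$ and $|t|\le C\sqrt N$.

Condition on the biases and on the choices of Step 1. For carriers $j$, the variables $\sqrt NW^l_{ij}\phi(\bar y^{l-1}_j)$ are independent Gaussians with variances bounded above and below. Fix a small constant $\tau$. By rejection sampling, we can mark each with a common constant probability so that the marked values are uniform on $[-\tau,\tau]$. W.o.p. each row has $\Omega(N)$ marked values, which we process in uniformly random order.

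If $c'$ is small, greedily adding values of the correct sign from the first half brings the sum within $\tau/2$ of $\sqrt Nt_i$, w.o.p. For the second half we use Lueker (1998): with probability at least $1-e^{-ch}$, the subset sums of $h$ i.i.d. uniform variables on $[-1,1]$ approximate every point of $[-1/2,1/2]$ within $e^{-ch}$. Thus each neuron receives a value $\tilde t_i$ within $\zeta=(NL)^{-3}$ of $t_i$. Rounding and dynamic programming find such a subset in time $\mathrm{poly}(N,L)$.

**Step 3: the Jacobians along $\bar y$.** Write the matrix of selected terms $\delta^l_{ij}W^l_{ij}\phi(\bar y_j^{l-1})$ as $\tilde t\,\mathbf 1^\top/n_c+\Xi$. Its rows are independent and exchangeable. Given the multiset of its entries, a row is a uniform permutation, and so is negatively associated (Joag-Dev and Proschan, 1983). Hoeffding's exponential moment bound therefore applies separately to the positive and negative parts of a test vector. The rows of $\Xi$ are thus centered and $C\tau/\sqrt N$-subgaussian, and F2 gives $\|\Xi\|\le1/4$ for small $\tau$. In particular, all masked weight matrices have bounded norm.

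Let $A_l$ be the Jacobian of layer $l$ at $\bar y^{l-1}$. On signal coordinates it acts as $\phi'(a)M_l$, so property 1 of Definition 1 holds for $A_L\cdots A_1$. Let $K_*\ge1$ be the largest norm of a product of consecutive $A_l$, including the empty product.

In case (i), the range of $A_l$ lies in the signal coordinates, so $K_*\le CK$.

In case (ii), $|A_l\bar y^{l-1}-\bar y^l|\le\zeta\sqrt N$. Decompose a unit vector on the connected neurons into a multiple of $\bar y^l$, a signal vector, and a mean-zero carrier vector. The first two have bounded norm. The third has norm at most one, and the next layer acts on it as $\Xi$. Hence

$$K_*\le C(1+L\zeta K_*)+CK+K_*/4,$$

and $K_*$ is bounded.

**Step 4: nearby inputs.** Put $e^l=y^l-\bar y^l$. While $|e^{l-1}|$ is below a small constant,

$$|e^l-A_le^{l-1}|\le\zeta\sqrt N+C|e^{l-1}|^2,$$

and the true Jacobian of layer $l$ is within $C|e^{l-1}|$ of $A_l$. If $|e^0|\le c/L$ with $c$ small, induction gives $|e^l|\le2K_*c/L$ for all $l$. By (2), all products of Jacobians change by at most $\varepsilon$. For ReLU, the quadratic term and the change in the Jacobian both vanish, so $|e^0|\le c$ suffices. ∎

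## B Proofs for Section 2: Isometric Subnetworks in Every Phase

In this appendix, $O(\gamma)$ denotes a matrix or vector of norm at most an absolute constant times $\gamma$.

**Appendix Lemma 4 (Error feedback).** For each $\eta\in(0,1/2]$ there is $\gamma_0>0$ such that the following holds. Let $q\le1/2$ and $n=rk$, with $r$ an integer and $k,n=\Theta(N)$. Suppose that

$$\gamma:=\nu\sqrt n\le\gamma_0,\qquad \sqrt k/n\le(1-\eta)\nu I(q).$$

Then, w.o.p., the linear $(n,\nu)$-network has masked layers $M_l$, each with at most $(q+o(1))n^2$ weights, and $n\times k$ matrices $U_l$ such that

$$U_l^\top U_l=\mathrm{Id}+O(\gamma),\qquad M_m\cdots M_{l+1}=U_mU_l^\top+O(\gamma)\quad\text{for all }l<m. \tag{3}$$

In particular, it is $(k,C\gamma,2)$-isometric with $V=\operatorname{range}U_0$.

*Proof.* Split the neurons into $k$ groups of size $r$. Let $E$ be the $n\times k$ matrix of normalized group indicators. Set $X_j=M_{2j}\cdots M_1E$. We maintain the invariant

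$$\|X_j-E\|\le\beta:=C_1\gamma\le1/2,$$

where the absolute constant $C_1$ is chosen below.

Condition on the first $2j$ layers. Put $Z_j=E^\top X_j$ and $\Delta=Z_j^{-1}-\mathrm{Id}$, so that $\|\Delta\|\le2\beta$. Draw a fresh $n\times k$ standard Gaussian matrix $\Gamma$, and define

$$U=\frac{\operatorname{sign}(\Gamma)}{\sqrt n},\qquad H=\frac{\mathrm{clip}_\eta\big(\sqrt{\pi/2}\,\Gamma\Delta\big)}{\sqrt n}.$$

Plant $(U+H)E^\top$ in layer $2j+1$ and $EU^\top$ in layer $2j+2$. All entries of these matrices have absolute value between $(1-\eta)\sqrt k/n$ and $(1+\eta)\sqrt k/n\le\nu I(q)$, so Appendix Lemma 1 applies. By F2, both planting errors are $O(\gamma)$. Hoeffding's inequality gives the number of weights.

Since $\sqrt{k/n}\le\gamma$, F3 gives

$$U^\top U=\mathrm{Id}+O(\gamma),\qquad\sqrt{\pi/2n}\;U^\top\Gamma=\mathrm{Id}+O(\gamma).$$

Appendix Lemma 2, with $u=v=3\beta$, gives

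$$\|H-\sqrt{\pi/2n}\,\Gamma\Delta\|\le C\beta^3/\eta^2+\gamma/2+o(1)\le\gamma$$

once $\gamma_0$ is small in terms of $C_1$ and $\eta$. Consequently $\|H\|\le C\beta+\gamma$ and $U^\top(U+H)=Z_j^{-1}+O(\gamma)$. It follows that

$$\Pi_j:=M_{2j+2}M_{2j+1}=EZ_j^{-1}E^\top+O(\gamma), \tag{4}$$

with a constant that does not depend on $C_1$. Thus $X_{j+1}=\Pi_jX_j=E+O(\gamma)$. Taking $C_1$ to be this last constant closes the induction.

Next, $E^\top(\mathrm{Id}-X_jZ_j^{-1}E^\top)=0$, so (4) gives $\Pi_j(\mathrm{Id}-X_jZ_j^{-1}E^\top)=O(\gamma)$. Therefore, for $i>j$,

$$\Pi_{i-1}\cdots\Pi_j=X_iZ_j^{-1}E^\top+\Pi_{i-1}\cdots\Pi_{j+1}\,O(\gamma).$$

Downward induction on $j$ bounds these products by $2$. The same identity then shows that they equal $EE^\top+O(\gamma)$. Finally, put $U_{2j}=E$, and let $U_{2j+1}$ be the matrix $U$ of step $j$. Each single layer satisfies $M_l=U_lU_{l-1}^\top+O(\gamma)$, and (3) follows. ∎

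**Proof of Theorem 1.** Apply Appendix Lemma 3 with $\theta=p/2$, which determines $\nu$. Fix a large integer $r$, and take

$$k=\lceil8\pi/(r\nu)^2\rceil=\Theta(N),\qquad n=rk,\qquad q=\eta=1/2.$$

Then $\sqrt k/n\le\nu I(1/2)/2$, with asymptotic equality. Both $\gamma^2\sim8\pi/r$ and $n/N$ are as small as we wish when $r$ is large. Appendix Lemmas 4 and 3 give the result. ∎

**Proof of Proposition 1.** Put $M_l=\delta^l\circ W^l$ and $J=J^{0,L}$. Let $\mathbb E'$ denote expectation over the signs of the weights, given the magnitudes and the masks. Put $F=\mathbb E'\|J\|_F^2$.

By the contraction principle (Ledoux and Talagrand, 1991, Chapter 4), each moment of $\|M_l\|$ is bounded uniformly in $N$. By Hölder's inequality, so is each moment of $\|J^{l,m}\|$. The event on which isometry fails therefore contributes $o(1)$ to these moments. So, with probability tending to one,

$$\mathbb E'\|J^{l,m}\|^2\le K^2+o(1),\qquad\mathbb E'\operatorname{tr}\big[(JJ^\top)^2\big]\le K^2F+o(N),\qquad F\ge(1-o(1))k_N/4,$$

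and all entries of the $M_l$ are uniformly $o(1)$.

Let $w(\pi)$ be the product of the weights along an input-output path $\pi$. Expand $\operatorname{tr}[(JJ^\top)^2]=\sum J_{ab}J_{a'b}J_{a'b'}J_{ab'}$ over quadruples of paths. Every term has nonnegative $\mathbb E'$-expectation.

Take paths $\pi,\pi'$ that meet at layer $l$ but not at layer $l-1$. Swapping their portions after layer $l$ produces two more paths, and the resulting quadruple has weight $w(\pi)^2w(\pi')^2$. Distinct triples $(\pi,\pi',l)$ give distinct quadruples, since swaps at $l<l'$ differ at layer $l'-1$.

Let $f_l(i)$ be the sum of $w(\pi)^2$ over paths through neuron $i$ of layer $l$, and $f_l(i,j)$ the sum over paths through edge $(i,j)$ of layer $l$. We have shown that

$$\mathbb E'\operatorname{tr}\big[(JJ^\top)^2\big]\ge\sum_{l=1}^L\Big(\sum_if_l(i)^2-\sum_{i,j}f_l(i,j)^2\Big).$$

For each $l$, both families sum to $F$. Moreover $f_l(i,j)\le(K^2+o(1))^2(M_l)_{ij}^2=o(1)$. Hence $K^2F+o(N)\ge L(F^2/N-o(F))$. Since $F=O(N)$, we obtain $F/N\le K^2/L+o(1)$, and the claim follows. ∎

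**Proof of Proposition 2.** Use the masks of Appendix Lemma 4 directly, with the parameters from the proof of Theorem 1 and $r$ large. Let $v$ be the normalized first column of $U_L$.

*The masks retain a constant share of the gradient.* Each entry of the signal block is kept independently with conditional probability at least $1/10$. In each layer, one side carries $E$ and the other a sign matrix $U$. Call a neuron on the $U$ side *bad* for a group on the $E$ side if fewer than $r/20$ of the weights joining them are kept. This has probability at most $e^{-cr}$, independently over neurons.

So, for any fixed $b>0$ and large $r$, w.o.p. each group has at most $bn$ bad neurons. For small $b$, F2 and a union bound over subsets show that any $bn$ rows of $U$ form a matrix of norm at most $1/2$. Summing over groups and their good neurons gives

$$\big\|\delta^l\circ\big(U_l\xi'(U_{l-1}\xi)^\top\big)\big\|_F^2\ge|\xi|^2|\xi'|^2/40\qquad\text{for all }\xi,\xi'\in\mathbb R^k. \tag{5}$$

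*Descent.* Suppose each layer is within $\gamma/L$ of its initial value. By (2), the estimate (3) still holds with a larger absolute constant. Let $e\in\mathbb R^m$ be the residual, and assume inductively that $|e|\le|z|\le\alpha\|X\|$. The gradient in layer $l$ is

$$\nabla_l=\alpha\,\delta^l\circ\big((J^{l,L})^\top v\,(J^{0,l-1}Xe)^\top\big).$$

By (3) and (5), for small $\gamma$ we have $c\alpha|Xe|\le\|\nabla_l\|_F\le C\alpha|Xe|$.

Put $u=|Xe|/\|X\|\in[|e|/\sqrt\kappa,|e|]$, and take step size $c_1/(L\alpha^2\|X\|^2)$. One step moves each layer by at most $Cc_1u/(L\alpha\|X\|)$. The first-order change $d$ of $e$ satisfies $\langle e,d\rangle\le-cc_1u^2$ and $|d|\le Cc_1u$. The higher-order terms have norm at most $Cc_1^2u^2/(\alpha\|X\|)\le Cc_1^2u^2/|e|$.

For small $c_1$, therefore, $|e|^2$ decreases by at least $cc_1u^2\ge cc_1|e|^2/\kappa$. Also $|e|$ decreases by at least $cc_1u/(2\sqrt\kappa)$. Summing over steps, each layer moves in total by at most $C|z|/(L\alpha s_m(X))$. This is at most $\gamma/L$ by the assumption on $\alpha$, which closes the induction. ∎

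## C Proofs for Section 3: How Many Directions Can Be Kept?

**Proof of Theorem 2(a).** Put $p'=\min(p,1/2)$, $q=\max(p',p_*)$ and $\eta'=\eta/100$, so that $\Psi(p)=p'I(q)^2/q$. Apply Appendix Lemma 3 with $\theta=\eta'p'/2$. Then $(1-\eta')g\le\nu\sqrt N\le g$.

Let $k=\lfloor(1-\eta)g^2\Psi(p)N\rfloor$, and let $n$ be the largest multiple of $k$ below $(1-\eta')\sqrt{p'/q}\,N$. For small $g$, we have $n\ge(1-2\eta')\sqrt{p'/q}\,N$. Hence

$$\frac{\sqrt k}n\le\frac{\sqrt{1-\eta}}{(1-2\eta')(1-\eta')}\,\nu I(q)\le(1-\eta/4)\,\nu I(q),\qquad\nu\sqrt n\le g.$$

Appendix Lemmas 4 and 3 apply. The number of weights per layer is at most $(q+o(1))n^2+\theta N^2\le pN^2$. ∎

**Proof of Theorem 2(b).** Let $Z=\sqrt NW^l/\sigma_w$, and let $Q$ range over the $N\times N$ partial isometries of rank $k$. For $t\ge0$ and every mask of density at most $p$,

$$\sum_{j\le k}s_j(\delta\circ Z)=\sup_Q\sum_{i,j}\delta_{ij}Z_{ij}Q_{ij}\le tpN^2+\Phi,\qquad\Phi:=\sup_Q\sum_{i,j}(Z_{ij}Q_{ij}-t)_+ .$$

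Choose $a=\frac N2\sqrt{\Psi(p)/k}$ and $t=\Psi'(p)/(4a)$. Let $q=\mathbb P(Z_{ij}Q_{ij}>t)$. Concavity gives $I(q)^2\le\Psi(p)+\Psi'(p)(q-p)$, so

$$\mathbb E(Z_{ij}Q_{ij}-t)_+=|Q_{ij}|I(q)-tq\le aQ_{ij}^2+\frac{I(q)^2}{4a}-tq\le aQ_{ij}^2+\frac{\Psi(p)}{4a}-tp.$$

Since $\|Q\|_F^2=k$, these bounds sum to $N\sqrt{k\Psi(p)}-tpN^2$.

By symmetrization and contraction (Ledoux and Talagrand, 1991), $\mathbb E\Phi$ exceeds this quantity by at most

$$2\,\mathbb E\sup_Q\langle Z,Q\rangle\le2k\,\mathbb E\|Z\|\le4k\sqrt N.$$

The function $\Phi$ is $\sqrt k$-Lipschitz, so $\Phi\le\mathbb E\Phi+\sqrt{kN}$ with probability at least $1-e^{-N/2}$. Thus, w.o.p., for all layers and all admissible masks,

$$\frac\lambda k\sum_{j\le k}s_j(\delta^l\circ W^l)\le g\sqrt{N\Psi(p)/k}+5g\le(1+\eta)^{-1/2}+5g.$$

The product of the top $k$ singular values is submultiplicative, and $|\phi'|\le\lambda$. The arithmetic-geometric mean inequality therefore gives

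$$s_k(J^{0,L}(x))\le\big((1+\eta)^{-1/2}+5g\big)^L$$

for every $x$, with any choice of $\phi'\in[-\lambda,\lambda]$ at kinks. The base is less than one for small $g$. ∎

Theorem 3 rests on the following lemma. It expands a matrix in digits at geometrically decreasing scales, as Orseau et al. (2020) and Sreenivasan et al. (2022) do for individual weights. Here each digit is a whole matrix, and the base of the expansion grows with the size of the workspace.

**Appendix Lemma 5 (Four-layer repair).** Fix a sufficiently large integer $h$, and put $D=h^8$. Let $b=\Theta(N)$ be a multiple of $h^{2D}$, and suppose that $\gamma=\nu\sqrt b$ is bounded and at least $1$. Consider four linear layers with i.i.d. $\mathcal N(0,\nu^2)$ weights, $b$ inputs, $b$ outputs and hidden width $4Db$. For each fixed $b\times b$ matrix $A$ with $\|A\|\le2$, with probability at least $1-e^{-cN}$ there are masks such that every masked layer has bounded norm and the product $F$ satisfies

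$$\|F-A\|\le C_2\gamma^4h^{5-D}.$$

Here $C_2$ is absolute, and no constant depends on $A$.

*Proof.* **Layers 1, 2 and 4.** Split each of the first two hidden layers into lanes $i=0,\dots,D-1$ of width $4b$.

Layer 1 maps the input to lane $i$ by a block-diagonal matrix with $h^{2i}$ dense blocks, each of size $4bh^{-2i}\times bh^{-2i}$. By F1, its singular values lie in $\gamma h^{-i}[1/2,4]$.

Layer 2 is dense within each lane. Let $Q_i$ be the resulting $4b\times b$ map from the input to lane $i$. By F1, its singular values lie in $\gamma^2h^{-i}[1/4,16]$. Its law is invariant under left rotations. So, in the polar decomposition $Q_i=U_i\Sigma_i$, the frame $U_i$ is uniform and independent of $\Sigma_i$. Different lanes are independent.

The third hidden layer uses $Db$ neurons, and layer 4 is the dense $b\times Db$ matrix $P$. Its singular values lie in $\gamma\sqrt D\,[1/2,2]$, and its columns have norm at most $2\gamma$. Hence $P^+=P^\top(PP^\top)^{-1}$ has norm at most $2/(\gamma\sqrt D)$, and its rows have norm at most $8/(\gamma D)$.

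**Layer 3.** If $G_i$ is the masked block leaving lane $i$, then $F=\sum_iPG_iQ_i$. Set $R_0=A$ and $R_{i+1}=R_i-PG_iQ_i$. We choose the blocks in order, so that

$$\|R_i\|\le C_2\gamma^4\sqrt D\,h^{1-i}. \tag{6}$$

This holds for $i=0$, and the case $i=D$ is the claim.

Assume (6) for $i$. Put $H=P^+R_i\Sigma_i^{-1}$ and $Y=HU_i^\top$, so that $PYQ_i=R_i$. The matrix $H$ is independent of $U_i$, and we condition on it. It satisfies $\|H\|\le8C_2\gamma h$, and its rows have norm at most $32C_2\gamma h/\sqrt D$.

Let $f$ be the operator-norm distance to the set of matrices with entries bounded by $\tau=\nu I(1/2)$. This function is convex. Realize $U_i$ as the polar factor of an auxiliary $4b\times b$ standard Gaussian matrix $\Gamma$. By rotation invariance and F1, $\mathbb E[\Gamma\mid U_i]=\omega U_i$ with $\omega\ge\sqrt b$.

Apply Jensen's inequality, and then Appendix Lemma 2 with $v=8C_2\nu h$, $u=32C_2\nu h/\sqrt D$ and $n=Db$:

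$$\mathbb Ef(Y)\le\mathbb E\|\psi_\tau(H\Gamma^\top/\omega)\|\le CC_2^3\,\gamma\,\frac{h^3}{\sqrt D}+o(1)\le\frac\gamma4 .$$

The last inequality holds for large $h$, since $\sqrt D=h^4$. By F4, $f(Y)\le\gamma/2$ with probability at least $1-e^{-cN}$.

Convex optimization then finds $T$ with $|T_{jj'}|\le\tau$ and $\|T-Y\|\le\gamma$. Plant $T$ in the fresh weights leaving lane $i$, obtaining $G_i=T+\Xi$. Applying F2 to the $b\times b$ matrix $P\Xi Q_i$ gives

$$\|R_{i+1}\|=\|P(Y-T-\Xi)Q_i\|\le(1+C)\gamma\|P\|\|Q_i\|\le32(1+C)\gamma^4\sqrt D\,h^{-i}.$$

This is (6) for $i+1$, with $C_2=32(1+C)$.

Finally, $\|G_i\|\le\|H\|+\gamma+C\gamma\sqrt D$ by F2. The other three layers also have bounded norm by F2. ∎

**Proof of Theorem 3.** We treat a linear $(n,\nu)$-network with $n=\Theta(N)$ and with $\nu\sqrt n$ converging to a sufficiently large constant $\bar g$. We construct a $((1-3\eta)n,\varepsilon,K)$-isometric subnetwork with at most $2\eta n^2$ weights per layer. The theorem follows from Appendix Lemma 3, after replacing $\eta$ and $\varepsilon$ by smaller constants. We may assume that $1/\eta$ is an integer.

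**Parameters.** Put $D=h^8$ and $m=4D/\eta$, where $h$ is the largest integer for which $\bar g/\sqrt{m+4D}\ge8/\eta$. Then $h\to\infty$ as $\bar g\to\infty$. Let $b$ be the largest multiple of $h^{2D}$ with $(m+4D)b\le n$. For large $N$,

$$4/\eta\le\gamma=\nu\sqrt b\le200/\eta.$$

Put $\Lambda=(3\gamma)^{4m}$. For fixed $\eta$ we have $\log\Lambda=O(D)$, whereas $\log h^{-D}=-D\log h$. So, when $\bar g$ is large enough,

$$C_2\gamma^4h^{5-D}\le\varepsilon/\Lambda^2. \tag{7}$$

**Schedule.** Use $m$ blocks of $b$ neurons and a workspace of $4Db$ neurons. Divide the layers into slots of four, and assign the complete slots to the blocks cyclically. During its slot, a block is routed through the workspace as in Appendix Lemma 5. At all other layers, it is densely connected to the same block of the next layer. Each layer keeps at most $mb^2+(4Db)^2\le2\eta n^2$ weights.

The subnetwork is a disjoint union of $m$ chains, so it suffices to study one. For $L\ge4m$, a chain applies in order

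$$\Theta_0,\;F_1,\;\Theta_1,\;\dots,\;F_t,\;\Theta_t,\qquad t\ge1.$$

Each $F_j$ is a repair, and each $\Theta_j$ is a possibly empty product of at most $4m$ dense $b\times b$ Gaussian matrices.

Let $E$ be the inclusion of the first $d=\lfloor(1-\eta)b\rfloor$ coordinates. By F1, each factor of $\Theta_j$ has norm at most $3\gamma$. On a $d$-dimensional subspace independent of it, the factor multiplies all lengths by at least $\gamma\eta/4\ge1$. Hence, w.o.p., $\|\Theta_j\|\le\Lambda$, and the polar decomposition $\Theta_jE=O_jS_j$ has $O_j^\top O_j=\mathrm{Id}$ and $S_j\succeq\mathrm{Id}$. We condition on all these dense factors. The weights used by the repairs are independent of them.

**Repairs.** Put $X_1=\Theta_0E$, $\Pi_j=\Theta_jF_j$ and $X_{j+1}=\Pi_jX_j$. Suppose that the singular values of $X_j$ lie in $[1/2,\Lambda]$, as they do for $j=1$. Apply Appendix Lemma 5 to the target

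$$A_j=ES_j^{-1}X_j^+,$$

where $X_j^+$ is the pseudoinverse. This target has norm at most $2$ and is independent of the weights of the $j$th repair. By (7),

$$\|\Pi_j-O_jX_j^+\|\le\varepsilon/\Lambda,\qquad\text{and hence}\qquad\|X_{j+1}-O_j\|\le\varepsilon.$$

The induction continues. At the output, $X_{t+1}$ is within $\varepsilon$ of an isometry. The $m$ chains together give property 1 of Definition 1 on $md\ge(1-3\eta)n$ directions.

**Partial products.** Since $X_j^+(\mathrm{Id}-X_jX_j^+)=0$, we have $\|\Pi_j(\mathrm{Id}-X_jX_j^+)\|\le\varepsilon$. For $i\ge j$, it follows that

$$\|\Pi_i\cdots\Pi_j\|\le\|X_{i+1}\|\|X_j^+\|+\varepsilon\|\Pi_i\cdots\Pi_{j+1}\|\le3+\tfrac12\|\Pi_i\cdots\Pi_{j+1}\|.$$

So all these products have norm at most $6$. Any product of consecutive layers of the chain consists of one such product, possibly empty, and at most $8m+8$ further layers of bounded norm. This gives property 2, with $K$ independent of $N$ and $L$. ∎
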